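# Distributed Task Allocation under Agent-Side Constraints: A Short Proof of the Greedy Bundles Guarantee

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the guarantee $1/(q(1+\kappa_e))$ that Liu, Li, Jin and Tang state for their distributed greedy bundles algorithm (DGBA). Here the constraint is a $q$-independence system, and the utility is a sum of monotone submodular target utilities with elemental curvature $\kappa_e$. The proof charges each optimal assignment to the winning bid of the same agent. It yields $1/(1+q\kappa_e)$, which is strictly better for $q>1$ and sharp for integer $q$. We use three conditions taken from the original model and proof: constraints act on each agent separately, bidding rounds are consistent across agents, and the output is as large as a smallest basis. The original statement does not list them, and we show that it is false without any one of them. The third condition is unnecessary if winners are allowed to bid again.

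*Index Terms:* Task allocation, greedy algorithms, submodular functions, independence systems.

## I. Introduction

Task allocation asks which agents of a team should serve which targets. When there is no coordinator, a common approach is to let the agents bid for targets and settle conflicts with their neighbors [2], [3]. If the utility is submodular, the outcome can be compared with the optimum by the methods developed for greedy algorithms.

These methods go back to Fisher, Nemhauser and Wolsey [4]. They proved the ratio $1/2$ under a matroid constraint, and also analyzed the *locally greedy* rule, which treats the blocks of a partition in turn. Goundan and Schulz [5] extended the analysis to approximate local choices. On a $q$-independence system, the centralized greedy algorithm has ratio $1/(1+q)$ [4], [6]. Wang et al. [7] obtained $1/(1+\kappa_e)$ for matroids. In the distributed setting, Qu, Brown and Li [8] proved a curvature refinement of $1/2$ for agents that select one task each.

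Liu et al. [1] introduced DGBA and stated the ratio $1/(q(1+\kappa_e))$ for $q$-independence systems [1, Theorem 1]. The centralized theorem does not apply directly, because DGBA does not accept bids in the global greedy order. A later algorithm of the same kind is analyzed in [9] for partition matroids. For $q>1$, the proof in [1] is the only one we know. It splits the optimum into $q$ parts and invokes a three-part lemma on the rounds and two lemmas of [7]. It then carries a correction factor $\xi(m)$ and powers of $\kappa_e$ through eight numbered steps.

We show that the splitting, the lemmas of [7] and these factors can all be dropped. The contributions are as follows.

1. *Short Proof:* Under the conditions used in [1] (Assumptions 1 and 2 and the size condition (2)), we prove the ratio $1/(1+q\kappa_e)\ge 1/(q(1+\kappa_e))$ from the definitions (Theorem 1). The charging step is the classical one of [4], in the spirit of [5]. What we add is that $q$-independence is needed only for a single agent at a time, and only for a basis with one element.

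2. *Repeated Bidding:* If winners keep bidding, the same ratio holds under Assumptions 1 and 2 alone (Theorem 2).

3. *Sharpness and Scope:* The ratio is sharp for integer $q$. Without any one of the three conditions, DGBA has no constant ratio even for $q=1$ (Section V). In particular, [1, Theorem 1] is false if it is read as a statement about all $q$-independence systems or all networks.

*Notations:* We write $\Pi+\pi$ for $\Pi\cup\{\pi\}$. The bracket $[P]$ equals $1$ if $P$ holds and $0$ otherwise.

## II. Task Allocation Problems

The guarantee of [1] concerns one time step, so the motion of agents and targets plays no part. Standard definitions are collected in Appendix A.

### A. Problem Framework

**(1) Allocations:** The agents are $\mathcal I=\{1,\dots,N\}$ and the targets are $\mathcal J=\{1,\dots,M\}$. An allocation is a set of pairs $\Pi\subseteq\Omega=\mathcal I\times\mathcal J$. The pairs of agent $i$ form the set $\Omega_i=\{i\}\times\mathcal J$.

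**(2) Objective:** The utility is $\mathcal O=\sum_j\mathcal O_j$. Each $\mathcal O_j$ is normalized, non-decreasing and submodular, and depends only on the pairs with target $j$. The last property is how [1] uses target utilities; see its Lemma 1(3) and Eq. (5). The marginal utility is
$$\delta_\pi(\Pi)=\mathcal O(\Pi+\pi)-\mathcal O(\Pi),$$
which is zero for $\pi\in\Pi$. The elemental curvature of $\mathcal O$ is $\kappa_e$.

**(3) Constraints:** The feasible allocations form a $q$-independence system $(\Omega,\mathcal S_q)$, with $q\ge1$ real. A smallest basis of $\Omega$ is denoted by $\Pi_{\min}$.

### B. Problem Definition and Assumption

**Problem 1.** Find $\Pi^*\in\mathcal S_q$ maximizing $\mathcal O$.

**Assumption 1** (Agent-side constraints). An allocation $\Pi$ is feasible if and only if $\Pi\cap\Omega_i$ is feasible for every $i$.

**Remark 1.** This is the constraint model of [1, Section II-A(5)], where each agent has its own budget and its own incompatibilities, and targets may be shared. It includes the fuel constraints of [1, Problem 2].

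## III. The Distributed Greedy Bundles Algorithm

We describe DGBA by rounds, the form in which it is analyzed in [1, Section IV-A]. Let $\Pi_k$ be the set of pairs accepted before round $k$, with $\Pi_0=\emptyset$. A pair $\pi\notin\Pi_k$ is *open* in round $k$ if $\Pi_k+\pi$ is feasible. Each round has three phases.

1. **Assignment.** Each agent that has not yet won selects, among its open pairs, one of largest marginal utility. It bids that marginal utility. An agent with no open pair does not bid.
2. **Communication.** Neighbors that selected the same target compare bids, and the highest bid wins.
3. **Implementation.** The winning pairs are added to $\Pi_k$ to form $\Pi_{k+1}$.

Ties are broken arbitrarily. The algorithm stops when nobody bids, and its output is $\hat\Pi$. Since agents act on local information, a condition on that information is needed.

**Assumption 2** (Consistent rounds). In round $k$, the open pairs and their marginal utilities computed by each bidder are those of $\Pi_k$. Each target that receives a bid has exactly one winner in that round.

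**Remark 2.** Both properties are used in the proofs of Lemma 1(3) and Theorem 1 of [1]. Under Assumption 1, they hold if any two agents with a common feasible target exchange their bids and outcomes in every round; compare [8].

Under Assumptions 1 and 2, each round adds at least one pair, and at most one per agent. Hence the algorithm stops and $\hat\Pi$ is feasible. A pair that is feasible on its own stays open until its agent wins. Thus every agent that has a feasible pair wins exactly once. We call these agents *active*; there are $|\hat\Pi|$ of them.

## IV. Performance Guarantee of DGBA

The results of this section are proved in Appendix B.

### A. Performance Analysis

**Theorem 1.** *Let Assumptions 1 and 2 hold, and put $r=\max_i|\Pi^*\cap\Omega_i|$. Then*
$$\mathcal O(\Pi^*)\le(1+r\kappa_e)\,\mathcal O(\hat\Pi).\tag{1}$$
*Suppose also that*
$$|\hat\Pi|\ge|\Pi_{\min}|,\tag{2}$$
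*as is the case when $\hat\Pi$ is a basis of $\Omega$. Then $r\le q$, and*
$$\mathcal O(\hat\Pi)\ \ge\ \frac{\mathcal O(\Pi^*)}{1+q\kappa_e}\ \ge\ \frac{\mathcal O(\Pi^*)}{q(1+\kappa_e)}.\tag{3}$$

**Remark 3.** The proof in [1] begins by assuming $|\Pi_{\min}|=|\hat\Pi|$ and that $\Pi^*$ has the size of a largest basis. Condition (2) is the first of these assumptions, and we do not need the second. The constant improves because splitting $\Pi^*$ into $q$ parts pays for the term $\mathcal O(\hat\Pi)$ once per part, whereas we pay for it once.

**Remark 4.** If $M\ge2$ and $\mathcal O\not\equiv0$, then $\kappa_e=1$. Indeed, take $\pi$ with $\delta_\pi(\emptyset)>0$ and a pair $\pi'$ with another target; then $\delta_\pi(\{\pi'\})=\delta_\pi(\emptyset)$. For such instances, (3) improves $1/(2q)$ to $1/(1+q)$.

### B. Repeated Bidding

Condition (2) is needed because an agent stops after one target, however large its budget. In *DGBA with repeated bidding*, an agent instead bids in every round in which it has an open pair.

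**Theorem 2.** *Under Assumptions 1 and 2, the output of DGBA with repeated bidding is feasible and satisfies (3).*

## V. Examples

Let $c(\Pi)$ be the number of targets that appear in $\Pi$.

### A. Sharpness of the Ratio

Let $q$ be an integer, $N=2$ and $M=q+1$. Agent 1 may take any subset of $\{1,\dots,q\}$, or target $q+1$ alone. Agent 2 may take only target $q+1$. The constraints are agent-side and no agent can hold more than $q$ pairs, so this is a $q$-independence system. For $0<\varepsilon<1$, let
$$\mathcal O(\Pi)=c(\Pi)+\varepsilon\,[(1,q+1)\in\Pi].$$

Agent 1 wins target $q+1$ in the first round, and agent 2 takes it in the second. The output is a basis of value $1+\varepsilon$, while the optimum is $q+1$. Here $\kappa_e=1$, so letting $\varepsilon\to0$ shows that the ratio in Theorems 1 and 2 is sharp.

### B. Necessity of the Conditions

Each instance below violates exactly one of the three conditions. Each has $q=1$, for which (3) would give a ratio of at least $1/2$. The actual ratio is at most $2/n$.

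1. *Without Assumption 1.* Let $N=M=n$, and let $\Pi$ be feasible when $|\Pi|\le n$. With $D=\{(i,i):i\in\mathcal I\}$, put $\mathcal O(\Pi)=|\Pi\cap\Omega_1|+|\Pi\cap D|/n$. DGBA returns the basis $D$ in one round. Its value is $2$, while $\Omega_1$ is feasible and has value above $n$.

2. *Without Assumption 2.* Let $N=M=n$, allow one target per agent, and let there be no communication links. Put $\mathcal O(\Pi)=c(\Pi)+[\text{target 1 appears in }\Pi]$. Every agent selects target 1, sees no rival, and wins. The output is a basis of value $2$, while the optimum is $n+1$.

3. *Without condition (2).* Let $N=1$, $M=n$ and $\mathcal O=c$, with all allocations feasible. DGBA obtains $1$, while the optimum is $n$.

## VI. Conclusion

Under the conditions used in its original analysis, the guarantee for DGBA follows from one comparison per agent. That comparison gives the ratio $1/(1+q\kappa_e)$, which is sharp for integer $q$. Repeated bidding removes the size condition. Coupled constraints and inconsistent information can destroy the guarantee; for the latter, [9] gives bounds that depend on the execution in the partition matroid case.

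## Appendix

### A. Preliminaries

**Definition 1.** The function $\mathcal O$ is *normalized* if $\mathcal O(\emptyset)=0$, and *non-decreasing* if all marginal utilities are nonnegative. It is *submodular* if $\delta_\pi(\Pi')\le\delta_\pi(\Pi)$ whenever $\Pi\subseteq\Pi'$ and $\pi\notin\Pi'$.

For such a function, adding the pairs of $\Pi^*$ to $\hat\Pi$ one at a time gives
$$\mathcal O(\Pi^*)\le\mathcal O(\hat\Pi\cup\Pi^*)\le\mathcal O(\hat\Pi)+\sum_{\pi\in\Pi^*}\delta_\pi(\hat\Pi).\tag{4}$$

**Definition 2** ([7]). The *elemental curvature* is the least $\kappa_e\ge0$ such that $\delta_\pi(\Pi+\pi')\le\kappa_e\,\delta_\pi(\Pi)$ for all $\Pi$ and all distinct $\pi,\pi'\notin\Pi$.

It follows that, for every $\pi$,
$$\delta_\pi(\Pi')\le\kappa_e\,\delta_\pi(\Pi)\qquad\text{whenever }\Pi\subsetneq\Pi'.\tag{5}$$
Indeed, the left side is zero if $\pi\in\Pi'$. Otherwise it is at most $\delta_\pi(\Pi+\pi')$ for any $\pi'\in\Pi'\setminus\Pi$.

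**Definition 3.** Let the family $\mathcal S_q$ of feasible sets contain $\emptyset$ and be closed under taking subsets. A *basis* of $U\subseteq\Omega$ is a maximal feasible subset of $U$. The family is a *$q$-independence system* if $|C|\le q|B|$ whenever $B$ is a basis of some $U$ and $C\subseteq U$ is feasible.

### B. Proofs

#### 1) Proof of Theorem 1

Let $b_i$ be the winning bid of the active agent $i$. The winners of round $k$ have distinct targets and so change distinct terms $\mathcal O_j$. Their bids therefore add up to $\mathcal O(\Pi_{k+1})-\mathcal O(\Pi_k)$, and summing over rounds gives $\sum_i b_i=\mathcal O(\hat\Pi)$.

Let $\pi\in\Pi^*\cap\Omega_i$. Then $i$ is active, and by Assumption 1 the pair $\pi$ is open in the round $k$ in which $i$ wins. Since $\Pi_k\subsetneq\hat\Pi$, inequality (5) and the greedy choice give
$$\delta_\pi(\hat\Pi)\le\kappa_e\,\delta_\pi(\Pi_k)\le\kappa_e\,b_i .$$
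Each agent has at most $r$ pairs in $\Pi^*$, so (4) yields
$$\mathcal O(\Pi^*)\le\mathcal O(\hat\Pi)+r\kappa_e\sum_i b_i=(1+r\kappa_e)\,\mathcal O(\hat\Pi).$$

Now assume (2). By Assumption 1, $\Pi_{\min}\cap\Omega_i$ is a basis of $\Omega_i$. It is nonempty for each of the $|\hat\Pi|$ active agents, so by (2) it is a single pair for each of them. Definition 3 with $U=\Omega_i$ gives $|\Pi^*\cap\Omega_i|\le q$. Hence $r\le q$, and (3) follows because $q\ge1$. ∎

#### 2) Proof of Theorem 2

We use the level-set form of the counting argument of Jenkyns [10] and Korte and Hausmann [11].

As in Section III, the algorithm stops and $\hat\Pi$ is feasible. No pair is open at the end, so $\hat\Pi$ is a basis of $\Omega$. Let $b(e)$ be the winning bid of $e\in\hat\Pi$. As above, $\sum_e b(e)=\mathcal O(\hat\Pi)$. For $\tau\ge0$, put
$$B_\tau=\{e\in\hat\Pi:\kappa_e\,b(e)>\tau\},\qquad C_\tau=\{\pi\in\Pi^*:\delta_\pi(\hat\Pi)>\tau\}.$$

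We claim that $B_\tau$ is a basis of $B_\tau\cup C_\tau$. Otherwise $B_\tau+\pi$ is feasible for some $\pi\in C_\tau$, say $\pi\in\Omega_i$. Since $\delta_\pi(\hat\Pi)>0$, we have $\pi\notin\hat\Pi$, so $\hat\Pi+\pi$ is infeasible. By Assumption 1, agent $i$ must have won a pair outside $B_\tau$. Let $e$ be the first such pair, won in round $k$. Then $\Pi_k\cap\Omega_i\subseteq B_\tau$, so $\pi$ is open in round $k$. By (5) and the greedy choice,
$$\tau<\delta_\pi(\hat\Pi)\le\kappa_e\,\delta_\pi(\Pi_k)\le\kappa_e\,b(e)\le\tau,$$
a contradiction.

Since $C_\tau$ is feasible, the claim gives $|C_\tau|\le q|B_\tau|$. Therefore
$$\sum_{\pi\in\Pi^*}\delta_\pi(\hat\Pi)=\int_0^\infty|C_\tau|\,d\tau\le q\int_0^\infty|B_\tau|\,d\tau=q\kappa_e\,\mathcal O(\hat\Pi),$$
and (4) completes the proof. ∎
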